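# Causation and Substitution: A Short Proof of a Corrected Invariance Theorem

Claude

*Autonomous unpublished manuscript*

Abstract

Gallow (2018) defines productive causation twice, for simple paths and for forking paths, and claims that neither relation is disturbed by removing an inessential variable from a causal model. As stated, both claims are false. I give counterexamples with five and six variables, and a short proof of corrected claims. Both original relations survive the removal of exogenous variables. The first survives the removal of an interpolated variable whose equation is one-one. The second does so under a further condition on the graph. With one amendment to the first definition and four to the second, both relations are invariant in all acyclic models with finitely many variables. The proof treats the contrasts along a path as a solution to a system of equations, from which an interpolated variable can be eliminated by substitution.

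One situation can be modelled in more or less detail. We can mention a background condition or leave it tacit, and we can record an intermediate step or pass over it. It is reasonable to ask that a theory of token causation be indifferent to such choices.[1] Gallow (2018) offers a theory designed to meet this demand. His main theorem says that it does, both when causation runs along simple paths (his Proposition 1) and when the paths may fork (his Proposition 2). For each kind of path, he argues separately that causal paths can be shortened and that they can be lengthened, dividing into cases according to which variables are 'active' and which are deviant.

The theorem cannot be proved at its stated strength, since both propositions have counterexamples (§4). What I prove is this.

- Both of Gallow's relations, exactly as defined, are invariant under the removal of exogenous variables.
- His simple-path relation is invariant under the removal of an interpolated variable whose equation is one-one. This covers all two-valued models with surjective equations.
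- His forking-path relation is invariant under such a removal if, in addition, each arrow of the reduced model is the only arrow out of its tail or the only arrow into its head.
- Once the definitions are amended (§5), both propositions hold without these provisos.

The argument (Appendix A) is short because it separates dependence from deviancy. On a simple path, Gallow's deviancy condition already forces his two tests of dependence to collapse into one, a local equation at each link. I use the same equation for forking paths. Removing an interpolated variable then substitutes one equation into another. A single bijection handles both directions, both kinds of path, and the minimality condition, and its proof never asks which values are deviant.[2]

[1] Halpern & Hitchcock (2010, §4.1) suggest that added variables should matter only when they change a model's 'topology'. See also Halpern (2016) on the stability of causal verdicts, and Beckers (2021) on equivalent models. Gallow (2021, 2022) develops later theories with invariance properties of their own. My counterexamples concern only the 2018 definitions.

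[2] Contracting a path through the removed variable is Gallow's idea. The local equations are those of a path-specific effect in the sense of Pearl (2001). That eliminating variables by substitution commutes with intervening on the others is standard; see Bongers et al. (2021). The proofs below assume no result from these works.

## 1 Causal Models

A *causal model* $\mathcal M$ has finitely many variables. Each *exogenous* variable is assigned a value. Each *endogenous* variable $Y$ has an equation $Y:=\phi_Y(\dots)$, and the variables written on its right-hand side are $Y$'s *parents*. We draw an arrow from each parent to its child, and require that there be no cycles. The equations then have a unique solution. I write $y$ for the value of $Y$ in that solution, its *actual* value. The model also classifies each value of each variable as *default* or *deviant*.

To *set* a variable to a value is to replace its equation or assignment with that constant, and solve again.

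## 2 Model Invariance

To remove an exogenous $U$, write its actual value in its place throughout. Any variable whose only parent was $U$ becomes exogenous, keeping its actual value.

An endogenous $V$ is *interpolated* if it has exactly one parent $P$ and at most one child, and $P$ is not a parent of that child. To remove $V$, delete its equation and write $\phi_V(P)$ in its place.

Write $\mathcal M^{-W}$ for the result of removing $W$ in either way. The surviving variables keep their actual values and their defaults. Gallow calls an exogenous or interpolated $W$ *inessential* if all the equations of $\mathcal M^{-W}$ are surjective. My counterexamples respect this condition, and my proofs do not need it.

> **Invariance**
> A theory is *invariant under removing $W$ from $\mathcal M$* iff, whenever $W\notin\mathbf C\cup\{E\}$, it counts $\mathbf C=\mathbf c$ as a productive cause of $E=e$ in both of $\mathcal M$ and $\mathcal M^{-W}$ or in neither.

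Gallow's theorem says that the two theories of the next section are invariant under removing any inessential variable.

## 3 Causal Paths

A *path* from a set of variables $\mathbf C$ to a variable $E$ is a nonempty set $\mathcal F$ of arrows such that every variable on $\mathcal F$ leads to $E$ along $\mathcal F$, and $\mathbf C$ is the set of *sources*, the variables on $\mathcal F$ which no arrow of $\mathcal F$ enters. Paths may fork. A path is *simple* if it is a single chain of arrows. A parent $X$ of $Y$ is an *$\mathcal F$-parent* of $Y$ if $X\to Y$ belongs to $\mathcal F$, and a *side parent* otherwise.

Suppose that each $Y$ on $\mathcal F$ is assigned one of its values, $y^*$, as a *contrast*. To *hold* $Y$ is to set it to $y^*$. Call $Y$ *marked* if $y$ is deviant and $y^*$ is default. The *local equation* at a non-source $Y$ is

$$y^*=\phi_Y(\mathbf f^*,\mathbf s),\tag{L}$$

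where $\mathbf f^*$ lists the contrasts of $Y$'s $\mathcal F$-parents and $\mathbf s$ lists the actual values of its side parents.

Say that $\langle D,R\rangle$ is a *departure-return pair* if $R$ descends from $D$ along $\mathcal F$ and there is also a *detour*, a simple path from $D$ to $R$ which shares no arrow with $\mathcal F$. Let $\mathbf I$ be the set of variables strictly between $D$ and $R$ along $\mathcal F$. A *background* is a set $\mathbf B$ of variables on $\mathcal F$. Each background gives two lists of values for $R$'s side parents:

$$\mathbf s_0,\ \text{obtained by holding }\mathbf B\cup\mathbf I;\qquad \mathbf s_1,\ \text{obtained by holding }\mathbf B\cup\mathbf I\cup\{D\}.$$

The pair is *active* if $\mathbf s_0\neq\mathbf s_1$ for some permitted background.[3]

> **Causal Path**
> A path $\mathcal F$ from $\mathbf C$ to $E$ is *causal* iff its variables can be given contrasts, distinct from their actual values, so that:
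>
> (a) each non-source causally depends on its $\mathcal F$-parents;
>
> (b) $E$ and the members of $\mathbf C$ are marked;
>
> (c) both members of each active pair are marked.

Gallow's two theories complete this definition differently.

> **The Simple Theory** (his §§4–6)
> Only simple paths and the empty background are permitted. If $Y$ and its $\mathcal F$-parent $X$ are both marked, causal dependence means that (L) holds at $Y$. Otherwise, it means that setting $X$ to $x^*$ in $\mathcal M$ yields $Y=y^*$. And $C=c$ is a *productive cause* of $E=e$ iff some path from $C$ to $E$ is causal.

> **The Forking Theory** (his §7)
> All paths and backgrounds are permitted. To test causal dependence at $Y$, first replace each marked $\mathcal F$-parent of $Y$ by its actual value in every equation but $Y$'s. Then set all of $Y$'s $\mathcal F$-parents to their contrasts, and check that $Y=y^*$. And $\mathbf C=\mathbf c$ is a *productive cause* of $E=e$ iff some causal path from $\mathbf C$ to $E$ is *minimal*, in that it includes no causal path from a proper subset of $\mathbf C$ to $E$.

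[3] Gallow speaks both of 'non-$\mathcal F$' parents and of parents not on the path. I take both phrases to mean side parents. If we instead ignored every parent lying anywhere on the path, the simple theory would fail even in two-valued models. Let $C=1$, $D:=C$, $V:=C$, $R:=V\wedge\neg D$, and $E:=\neg R$, with 0 default and 1 deviant. No simple path from $C$ to $E$ is causal. But on that reading $C\to D\to R\to E$ becomes causal when $V$ is removed, since both of $R$'s parents then lie on it. The examples in §4 work on either reading.

## 4 Two Counterexamples

Both examples begin with an exogenous $C=1$ and the equations

$$Y:=1-C,\qquad Z:=Y+(1-C).$$

The variable $Z$ ranges over $\{0,1,2\}$, and all others range over $\{0,1\}$. The only default value is 0. Actually, $Y=Z=0$. Setting $Y$ to 1 makes $Z=1$, and setting $C$ to 0 makes $Z=2$. Square brackets will denote truth-values. In each example $V$ is interpolated, and all equations are surjective before and after its removal. So $V$ is inessential.

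### 4.1 Simple Paths

Add the equations

$$V:=[Z=2],\qquad E:=[Y=0\text{ or }V=1].$$

Actually, $V=0$ and $E=1$. Give the path $C\to Y\to E$ its only possible contrasts, $0,1,0$. Clauses (a) and (b) hold. The departure-return pairs are $\langle C,E\rangle$, whose members are marked, and $\langle Y,E\rangle$. The latter is inactive, because setting $Y$ to 1 leaves the side parent $V$ at 0. So $C=1$ is a productive cause of $E=1$.

Now remove $V$. The side parent of $E$ becomes $Z$, which does change when $Y$ is set to 1. So $\langle Y,E\rangle$ is active, and since $Y$ is unmarked, (c) fails. Every other simple path from $C$ to $E$ ends with $Z\to E$. These paths fail (a), because setting $Z$ leaves $Y=0$ and hence $E=1$. So $C=1$ is no longer a productive cause of $E=1$.

This refutes Gallow's Proposition 1(b). The faulty step is the assertion, in the proof of his Lemma 1, that removing a variable off the path cannot affect which pairs are active.

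### 4.2 Forking Paths

Fix $k\in\{0,1\}$, and add instead the equations

$$V:=Y,\qquad R:=[V=1\text{ and }Z=k],\qquad E:=1-[R=1\text{ and }Z=2].$$

Actually, $V=R=0$ and $E=1$. Only $C$ and $E$ can be marked.

Suppose that $\mathcal F$ is a causal path from $C$ to $E$, in $\mathcal M$ or in $\mathcal M^{-V}$. Setting $R$ alone leaves $Z=0$, and setting $Z$ alone leaves $R=0$. So both are $\mathcal F$-parents of $E$, with $r^*=1$ and $z^*=2$. Since $z^*\neq k$, the variable $Z$ is not an $\mathcal F$-parent of $R$. Thus $R$'s only $\mathcal F$-parent is $V$ in $\mathcal M$, or $Y$ in $\mathcal M^{-V}$. Setting $V$ to 1 leaves $Z=0$, whereas setting $Y$ to 1 makes $Z=1$. So (a) holds at $R$ in $\mathcal M$ just when $k=0$, and in $\mathcal M^{-V}$ just when $k=1$.

Conversely, in those two cases, take every arrow but $Z\to R$. Use the contrasts $c^*=e^*=0$, $z^*=2$, and 1 elsewhere. Clauses (a) and (b) hold. There are no departure-return pairs, since $R$ does not descend from $Z$ along this path. Minimality is automatic with a single source.

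So removing $V$ destroys a productive cause when $k=0$, and creates one when $k=1$. Both directions of Gallow's Proposition 2(b) fail, as does equation (11) in the proof of his Lemma 2. No redefinition of 'active' would help, since the successful paths have no departure-return pairs and the unsuccessful ones fail (a).

In both examples, $E$ remains 1 when $C$ is set to 0. So they also refute the invariance of Gallow's hybrid of productive causation and counterfactual dependence.

## 5 Revised Theories

In §4.1, a side parent changed in a way that made no difference to the return variable. We can disregard such changes. Call a departure-return pair $\langle D,R\rangle$ *effective* if, for some permitted background,

$$\phi_R(\mathbf f^*,\mathbf s_0)\neq\phi_R(\mathbf f^*,\mathbf s_1),$$

where $\mathbf f^*$ lists the contrasts of $R$'s $\mathcal F$-parents.

> **The Revised Simple Theory**
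> In clause (c), replace 'active' with 'effective'.

The forking theory needs more repair, as §4.2 shows.

> **The Revised Forking Theory**
>
> (R1) Causal dependence at $Y$ means that (L) holds at $Y$.
>
> (R2) A background may contain arrows of $\mathcal F$ as well as variables. To hold $X\to Y$ is to replace $X$ by $x^*$ in $Y$'s equation alone.
>
> (R3) In clause (c), 'active' is replaced with 'effective'.
>
> (R4) A contrast may equal the actual value. (Clause (b) still forbids this for $E$ and the sources.)

The first two amendments record what Gallow's own definition does in sufficiently detailed models. Call a model *fine-grained* if, for each arrow $X\to Y$, either $X$ is $Y$'s only parent or $Y$ is $X$'s only child. Any model becomes fine-grained when a copying variable is interpolated on each arrow. In fine-grained models, (R1) and (R2) change no verdicts (Proposition 3). The other two amendments provide for interpolated variables which, like $V$ in §4.1, merge distinct values of their parent.[4]

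Both revised theories are invariant under removing any exogenous or interpolated variable (Propositions 1 and 2). I do not claim that they are the only invariant repairs, or that they match intuition in every case.

[4] As I recall it, Gallow (2021) already uses local dependence throughout and lets intermediate contrasts equal actual values, so (R1) and (R4) should be credited to him. That theory imposes a deviancy condition on all departure and return variables, with no test of activity. If clause (c) of the revised forking theory is strengthened in that way, the proof below still works, and the third step of Lemma 2 can be omitted. Holding an arrow is an edge intervention (Shpitser & Tchetgen Tchetgen, 2016). For its representation by copying variables, see Robins, Richardson & Shpitser (2020).

## A Technicalities

Throughout, the removed variable lies outside $\mathbf C\cup\{E\}$.

**Lemma 1.** *All four theories, original and revised, are invariant under removing an exogenous variable or a childless interpolated variable.*

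*Proof.* Such a variable has no parents or no children. So it lies on no path from a subset of $\mathbf C$ to $E$, and on no detour from one. The two models therefore have the same such paths and the same departure-return pairs. Each test in the definitions fixes some variables or arrows on a path, and solves the resulting equations. An exogenous variable off the path has its actual value in every test. Substituting that value changes no result, and the variable never witnesses $\mathbf s_0\neq\mathbf s_1$. A childless variable off the path is read by no equation and no test. □

It remains to consider an interpolated $V$ with parent $P$ and child $Q$. Write $\mathcal N$ for $\mathcal M^{-V}$. Its only new equation is

$$Q:=\phi_Q(\phi_V(P),\dots).\tag{1}$$

A *tracing* is a path from $\mathbf C$ to $E$ together with contrasts, possibly equal to the actual values, which satisfy (L) at every non-source.

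**Lemma 2.** *Contracting $P\to V\to Q$ to $P\to Q$, and forgetting $v^*$, is a bijection from the tracings in $\mathcal M$ to those in $\mathcal N$. On paths, contraction and its inverse preserve inclusion and simplicity. Corresponding tracings have the same departure-return pairs and the same effective pairs. A pair active in $\mathcal M$ is active in $\mathcal N$, and the converse holds if $\phi_V$ is one-one. This is so whether we permit only the empty background or all backgrounds of variables and arrows.*

*Proof.* *Paths.* Since $P$ is not a parent of $Q$ in $\mathcal M$, the graph of $\mathcal M$ is that of $\mathcal N$ with one arrow subdivided. A path which neither starts nor ends at $V$ uses both of $V$'s arrows or neither. So contraction, $\mathcal F\mapsto\mathcal F^-$, matches these paths one-to-one with the paths of $\mathcal N$. In both directions it preserves sources, endpoint, inclusion, disjointness of arrows, simplicity, and descent among surviving variables. If $V$ lies on $\mathcal F$, so do both its arrows, and no detour starts or ends there. Hence $\mathcal F$ and $\mathcal F^-$ have the same departure-return pairs.

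*Contrasts.* If $V$ is on $\mathcal F$, its local equation is $v^*=\phi_V(p^*)$. This determines $v^*$, and eliminating $v^*$ leaves exactly the local equations of $\mathcal F^-$, by (1). If $V$ is off $\mathcal F$, the local equations already agree, because $v=\phi_V(p)$. So the tracings correspond one-to-one.

*Tests.* Fix a pair $\langle D,R\rangle$ and a background $\mathbf B$ for $\mathcal F$. Form $\mathbf B^-$ by replacing any of $P\to V$, $V$, and $V\to Q$ that occur in $\mathbf B$ with $P\to Q$. Every background for $\mathcal F^-$ arises in this way, and $\emptyset^-=\emptyset$.

Hold $\mathbf B\cup\mathbf I$ in $\mathcal M$ and $\mathbf B^-\cup(\mathbf I\setminus\{V\})$ in $\mathcal N$, with $D$ additionally held in both or in neither. Eliminate $V$ from the first system by substitution. The two systems can now differ only in $Q$'s equation. If $V\notin\mathbf I$, they agree there too, since holding any of the three replaced items, like holding $P\to Q$, just feeds $v^*=\phi_V(p^*)$ into $\phi_Q$. If $V\in\mathbf I$, then either $Q\in\mathbf I$, so that $Q$ is held in both systems, or $Q=R$. In every case, the surviving proper ancestors of $R$ have the same equations in the two systems, and hence the same values.

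So the lists $\mathbf s_0,\mathbf s_1$ are the same in the two models, unless $V$ is a side parent of $R$. In that event $V$ is off $\mathcal F$, and where $\mathcal N$'s lists have a value of $P$, those of $\mathcal M$ have its image under $\phi_V$. This gives both claims about activity. Finally, by (1), and by $v^*=\phi_V(p^*)$ when $V$ is on $\mathcal F$, the output of $R$'s equation on $(\mathbf f^*,\mathbf s_i)$ is the same in both models, for $i=0,1$. So the same pairs are effective. □

Since $V$ is not a source, the endpoint, or a member of a pair, clauses (b) and (c) never ask whether $V$ is marked.

**Proposition 1.** *(a) The revised simple theory is invariant under removing any exogenous or interpolated variable. (b) The original simple theory is invariant under removing any exogenous variable, and any interpolated $V$ for which $\phi_V$ is one-one. For an arbitrary interpolated $V$, its productive causes in $\mathcal M^{-V}$ are productive causes in $\mathcal M$.*

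*Proof.* We show that, on either theory, a simple path is causal iff it carries a tracing satisfying clauses (b) and (c). Every assertion then follows from Lemmas 1 and 2.

Take contrasts satisfying (c), and an arrow $X\to Y$ of the path. The local test of dependence computes $\phi_Y(x^*,\mathbf s_0)$, where $\mathbf s_0$ lists the actual values of $Y$'s side parents. The other test computes $\phi_Y(x^*,\mathbf s_1)$, where $\mathbf s_1$ lists their values with $X$ held.

Suppose that the results differ. Then some side parent of $Y$ descends from $X$. The route from $X$ through that parent to $Y$ shares no arrow with the path, by acyclicity. So $\langle X,Y\rangle$ is a departure-return pair with $\mathbf I=\emptyset$, and it is both active and effective. By (c), $X$ and $Y$ are marked, and so the theory prescribes the local test. Thus, given (c), clause (a) says just that (L) holds at each non-source.

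The requirement that contrasts differ from actual values is then automatic. If one of them did not, (L) would carry the equality down the path to $e^*=e$, contrary to (b). □

A surjection between two-element sets is one-one. So part (b) yields Gallow's Proposition 1, unamended, for all two-valued models with surjective equations.

**Proposition 2.** *(a) The revised forking theory is invariant under removing any exogenous or interpolated variable. (b) The original forking theory is invariant under removing any exogenous variable.*

*Proof.* By Lemma 1, we need only consider the revised theory and an interpolated $V$ with a child. By (R1) and (R4), a path is causal iff it carries a tracing satisfying clauses (b) and (c). So, by Lemma 2, $\mathcal F$ is causal iff $\mathcal F^-$ is. This holds equally for paths from proper subsets of $\mathbf C$. Since inclusion is preserved in both directions, $\mathcal F$ is minimal iff $\mathcal F^-$ is. □

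That completes the proof of the corrected theorem. The last proposition relates it to the unamended forking theory.

**Proposition 3.** *In a fine-grained model, adopting (R1) and (R2) changes no verdict of the original forking theory. That theory is invariant under removing an interpolated $V$ whenever $\phi_V$ is one-one and $\mathcal M^{-V}$ is fine-grained.*

*Proof.* Work in a fine-grained model. If a non-source $Y$ has a side parent, it has at least two parents, so each of its parents has $Y$ as its only child. No parent of $Y$ then descends from another, and the original test of dependence leaves the side parents at their actual values. So that test is (L), as it plainly is when there are no side parents.

Now take a tracing, and an arrow $X\to Y$ in a background. If $X$ is $Y$'s only parent, holding the arrow amounts to holding $Y$, by (L). Otherwise $Y$ is $X$'s only child. Holding $X$ in place of the arrow then changes no value but $X$'s, and $X$ is nobody's side parent. So backgrounds with arrows yield no new lists $\mathbf s_0,\mathbf s_1$. This proves the first claim.

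For the second, we may assume by Lemma 1 that $V$ has a child. Subdividing an arrow keeps a model fine-grained, so we may adopt (R1) and (R2) in both $\mathcal M$ and $\mathcal N$. Since $\phi_V$ is one-one, Lemma 2 matches the active pairs. Also, when $V$ is on the path, $v^*\neq v$ iff $p^*\neq p$. So the causal paths correspond, and minimality is preserved as in Proposition 2. □
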